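# In-memory Training with One-way Transfers Gains One Digit per Three Tiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tile residual learning stores each weight on $N+1$ analog devices with $q$ conductance states and passes gradient information from fine tiles to coarse ones. The tiles can represent about $N+1$ base-$q$ digits, yet the known guarantee delivers only a third of them. We show that this loss belongs to the architecture. On soft-bounds devices with write noise, every open-loop algorithm with fine-to-coarse transfers has mean squared error at least $(q\,\mathrm{polylog}\,q)^{-2N/3-O(1)}$, whatever its schedule, scaling factors and training time. Here open-loop means that a write does not read its target, and that its probability of sending a pulse varies by a bounded factor with the values read. A cascade of sign transfers attains the same exponent for smooth strongly convex objectives. We also determine the exponent for geometric scaling factors above $1/q$, and show that far below $1/q$ the error has a floor independent of $N$.

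## 1 Introduction

Analog in-memory computing (AIMC) keeps the parameters of a model in the conductances of resistive devices and trains them with electrical pulses. We consider the problem

$$W^*:=\arg\min_{W\in\mathbb R^D}f(W)$$

with access to stochastic gradients. A pulse moves a device by about $\Delta w_{\min}=2/q$, where $q$ is its number of states. Since $q$ is small, one device cannot hold an accurate weight.

Li, Wu, Liu, Gokmen and Chen (2025) therefore train a composite weight $\overline W=\sum_{n=0}^N\gamma^nW^{(n)}$ spread over $N+1$ tiles. Gradients are written to the finest tile $W^{(N)}$, and each tile is periodically transferred to the next coarser one without verification. Their Corollary 1 bounds the limiting squared error by a multiple of $\gamma^{2N/3}\Delta w_{\min}^{2/3}$. At their recommended value $\gamma\approx1/q$, this is about $q^{-2(N+1)/3}$, whereas the squared resolution of the tiles is about $q^{-2(N+1)}$. The exponent $2/3$ comes from balancing two terms in their proof, so one might expect a better schedule or a sharper analysis to remove it.

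### 1.1 Main results

**Q1)** *Why does residual learning deliver only a third of the digits that its tiles can store?*

The other tiles are needed to filter gradient noise. An asymmetric device forgets all but about its last $q$ pulses, so it can amplify a weak gradient signal only by about $\sqrt q$. Each further digit makes the signal $q$ times weaker and therefore costs two filtering tiles. A tile that holds a digit cannot also filter, because every pulse adds noise to that digit. We prove that root-mean-square error $\varepsilon$ requires

$$N+1\;\approx\;\underbrace{\frac{\log(1/\varepsilon)}{\log(1/\gamma)}}_{\text{storage}}+\underbrace{\frac{2\log(1/\varepsilon)}{\log q}}_{\text{filtering}}\tag{1}$$

tiles, and that $\gamma$ cannot usefully be taken far below $1/q$.

**Q2)** *Can the count (1) be attained by the actual pulse dynamics?*

It can, with transfers that read only the sign of a tile.

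**Our contributions.**

- **C1)** We prove a lower bound for all open-loop algorithms with one-way transfers (Theorem 1). It allows nonlinear and time-varying rules, exact reads of all finer tiles, and unlimited training time.
- **C2)** We give an algorithm with the same exponent for $50/q\le\gamma\le1/2$ (Theorem 2). Its sample count is roughly the inverse of its squared error.
- **C3)** We conclude that the optimal yield is one third of a digit per tile, attained at $\gamma\asymp1/q$ (Corollary 1). We also show that the condition on pulse probabilities cannot be dropped (Proposition 1).

### 1.2 Related works

**Gradient-based training on AIMC hardware.** Stochastic pulse updates are due to Gokmen and Vlasov (2016), and the two-tile Tiki-Taka method to Gokmen and Haensch (2020). Wu et al. (2024) analyze both under asymmetric updates. Wu et al. (2026) bound the convergence rate of two-tile residual learning from above and below, in a model that allows arbitrarily small updates. Xiao et al. (2026) treat unknown symmetric points. That soft bounds cause forgetting is well known (Fusi and Abbott, 2007; Rasch et al., 2023).

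**Inference with limited memory.** Leighton and Rivest (1986) determine how well a time-invariant finite-state machine can estimate a coin's bias. Time-varying machines are far stronger (Cover, 1969; Braverman et al., 2021). Cohen et al. (2014) prove lower bounds for them against the adaptively biased sources of Santha and Vazirani (1986). These bounds count states and do not apply here, since our tiles take a continuum of values and may be read exactly.

**Techniques.** Bias amplification by a tree of gates goes back to von Neumann (1956) and Valiant (1984). Song et al. (2024) program known weights from coarse to fine. Our lower bound uses the classical last-exit decomposition of a Markov chain. It also adapts two ideas from differential privacy: square-root composition, and paying only for queries that return an answer (see Dwork and Roth, 2014).

**Contribution relative to prior works.** Li et al. (2025) prove a lower bound only for Analog SGD on one tile. To our knowledge, Theorem 1 is the first that covers their architecture for all $N$. Their upper bound concerns an averaged update, assumes that the tiles avoid saturation, and lets the weight-to-conductance constant grow with $N$. It uses about $\gamma^{-2N}$ samples, the cube of the inverse error. Theorem 2 holds for individual pulses on a fixed device, reduces that cube to nearly the first power, and improves on $\gamma^{2N/3}$ when $\gamma\gg1/q$. In exchange, it assumes bounded gradients and treats a nonseparable objective one coordinate at a time.

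## 2 Training Dynamics with One-way Transfers

Throughout, $C$, $c$ and $q_0$ denote absolute positive constants.

**Asymmetric pulse update.** Let $q\ge4$, $\delta=2/q$ and $\lambda=1-\delta$. A pulse of polarity $s\in\{\pm1\}$ changes a tile entry $x$ by

$$\boxed{\,x\;\leftarrow\;x+\delta(s-x+\zeta)=\lambda x+\delta(s+\zeta)\,}\tag{2}$$

This is the soft-bounds response with additive write noise. Each $\zeta$ is independent and uniform on $[-\nu,\nu]$, where $0<\nu\le1/4$. Tiles start at zero, so $|x|\le5/4$ always. The composite weight is

$$\overline W=\sum_{n=0}^N\gamma_nW^{(n)},\qquad 1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_N\ge0,\qquad\sum_n\gamma_n\le2.$$

The scales are *geometric* if $\gamma_n=\gamma^n$ with $0<\gamma\le1/2$.

**One-way algorithms.** A one-way algorithm is a finite list of steps, chosen in advance and possibly at random. It outputs the final $\overline W$. There are two kinds of step.

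- A *sampling step* replaces the held gradient $g$ by a fresh sample $\nabla f(\overline W;\xi)$.
- A *write step* for entry $i$ of tile $n$ reads $g_i,W_i^{(n+1)},\dots,W_i^{(N)}$ and sends that entry a random finite sequence of pulses. The law of the sequence is any measurable function of the readings, and this function may change from step to step. The step *fires* if the sequence is nonempty.

**Hard instances.** Take $D=1$ and

$$f(w)=\tfrac12(w-w^*)^2,\qquad |w^*|\le\tfrac1{16},\qquad g\in\{\pm6\},\qquad \mathbb E g=w-w^*.\tag{3}$$

Since $|\overline W-w^*|\le3$, each value of $g$ has probability at least $1/4$. The held gradient is initially $6$.

An algorithm has *firing ratio* $\eta$ if, for each write step, the infimum of the firing probability is at least $\eta$ times its supremum. Both are taken over all tile readings and $g=\pm6$. Small learning rates and long transfer periods do not affect this ratio.

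**Remark 1.** The recursion in Section 3.2 of Li et al. (2025), run with stochastic pulses, is one-way. Its gradient step has ratio $1$, since firing depends only on $|g|$. A transfer fires with a probability that is a nonnegative, concave, nondecreasing function of the modulus of the value read. If reads carry symmetric noise $\omega$ with $|\omega|\le3/4$, the algorithm therefore has ratio $\mathbb E|\omega|/2$.

Set $B=Cq\log^6(q/(\eta\nu))$, with $C$ large. The main technical result says that each tile amplifies a bias by at most $\sqrt B$.

**Lemma 1 (Amplification limit, short version).** *Consider a one-way algorithm whose write steps all fire with probability at least $\eta$. Feed its $M\ge1$ finest tiles with i.i.d. samples $\pm6$. Let an adversary who sees the past multiply the probabilities of each sample by factors in $[1-\rho,1+\rho]$. If $\rho\le B^{-M/2}$, the joint law of these tiles at any fixed time changes by at most $1/8$ in total variation.*

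The adversary accounts for the influence of the tiles on their own gradients. Solving (1) for $\varepsilon^2$ leads to the rate

$$\mathcal E_N(a,b):=\exp\left(-\frac{2(N+1)}{1/\log a+2/\log b}\right),\qquad\text{so that}\quad \mathcal E_N(q,q)=q^{-2(N+1)/3}.$$

**Theorem 1 (Lower bound for one-way training).** *For every choice of scales and every one-way algorithm with firing ratio $\eta\in(0,1]$, some instance (3) has*

$$\mathbb E(\overline W-w^*)^2\ \ge\ \frac{\eta\nu^2}{36(N+1)^2q^2}\;\mathcal E_N(\Gamma,B),\qquad\Gamma=6q/\nu .$$

*For geometric scales, the same bound holds with $\Gamma=1/\gamma$. If moreover $\gamma\le\nu/(10q)$, some instance has error at least $\eta\nu^2/(32q^2)$, whatever $N$ is.*

The proof is in Appendix A. The ratio $\eta$ enters the rate per tile only through a logarithm, so even $\eta=q^{-10}$ leaves the exponent $2/3$ intact.

## 3 Residual Learning with Sign Transfers

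Fix geometric scales. Let $G$ bound the entries of the stochastic gradient, and let $L$ and $\mu$ be the smoothness and strong convexity constants of $f$. Tiles $0,\dots,K-1$ store digits, and the remaining $M=N+1-K$ tiles filter. All tiles remain part of $\overline W$. Put

$$\beta_0=q\sqrt{N+1}\,(144/q)^{M/2},\qquad \tau=\tfrac52\gamma^K+G\beta_0/\mu,$$

$$\ell=\lceil3/\delta\rceil,\qquad \ell'=\lceil4q(N+1)\log(q/\nu)\rceil .$$

### 3.1 Multi-tile sign test

The following procedures act on a single entry $i$.

- $\mathrm{Test}_0$ samples $g$ and returns a random sign with mean $-g_i/G$.
- $\mathrm{Test}_j$, for $1\le j\le M$, uses tile $N+1-j$. It first sends the tile $\ell'$ independent fair pulses. It then runs $\mathrm{Test}_{j-1}$ a total of $\ell$ times, sending each result to the tile as one pulse. It returns the sign of the tile.

Each returned sign is read by the next write step, so no digital accumulator is needed.

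### 3.2 Coarse-to-fine update

A *line search* on entry $i$ has two phases.

1. Send $\lceil3q\rceil$ alternating pulses to each of the tiles $0,\dots,K-1$.
2. For $n=0,1,\dots$, as long as $\gamma^n\ge10\tau$, repeat the following $\lceil2q\rceil$ times: run $\mathrm{Test}_M$ and send the result to tile $n$ as one pulse.

The algorithm performs $J=\lceil(2DL/\mu)\log(1/\tau)\rceil$ line searches on independent uniformly random entries. If $\tau>1/10$, it does nothing. It is one-way, and every write step fires, so its firing ratio is $1$.

## 4 Convergence Theory for Sign Transfers

**Assumption 1 (Unbiased bounded gradients).** The samples $\xi$ are independent, the stochastic gradient is unbiased, and $\|\nabla f(W;\xi)\|_\infty\le G$ whenever $\|W\|_\infty\le5/2$.

**Assumption 2 (Smoothness and strong convexity).** The objective is $L$-smooth and $\mu$-strongly convex.

**Assumption 3 (Representable sublevel set).** The set $\{f\le f(0)\}$ lies in $(-1/5,1/5)^D$.

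None of these assumptions restricts the trajectory, and the instances (3) satisfy all three.

**Lemma 2 (Accuracy of the sign test).** *Let $q\ge q_0$ and $\beta_0\le1$. If every output of $\mathrm{Test}_0$ has conditional mean at least $\beta_0$ given the past, then $\mathrm{Test}_M$ returns $+1$ with probability at least $1-q^{-4(N+1)}$. The same holds with the signs reversed.*

**Lemma 3 (Accuracy of a line search).** *Let Assumptions 1–2 hold, with $q\ge q_0$, $50/q\le\gamma\le1/2$ and $\tau\le1/10$. Suppose the minimizer of $f$ along entry $i$ lies in $[-1/5,1/5]$. From any tile values, a line search finds it with mean squared error at most $18\tau^2$.*

**Theorem 2 (Convergence with sign transfers).** *Let Assumptions 1–3 hold, with $q\ge q_0$ and $50/q\le\gamma\le1/2$. Put $\mathcal E=\mathcal E_N(1/\gamma,q/144)$, and let $K$ be the least integer with $\gamma^{2K}\le\mathcal E$. Then*

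$$\mathbb E\|\overline W-W^*\|^2\le C_f(N+1)^2q^4\,\mathcal E,$$

*and the algorithm uses at most $C_f(N+1)^2q^2\,\mathcal E^{-1-C/\log q}$ samples. The constant $C_f$ depends only on $f$ and $G$.*

The proofs are in Appendix B. The constant $C_f$ is uniform over the instances (3). Taking logarithms in the two theorems, with $\gamma=50/q$ in the second, answers Q1 and Q2.

**Corollary 1 (Digits per tile).** *Fix $\eta$ and $\nu$. Let $\varepsilon_N^2$ be the infimum of the worst-case mean squared error on (3), over all scales and all one-way algorithms with firing ratio $\eta$. Uniformly in $N$ and $q\ge q_0$,*

$$\frac{\log_q(1/\varepsilon_N)}{N+1}=\frac13+O\left(\frac{\log\log q}{\log q}+\frac1{N+1}\right).$$

For geometric scales $\gamma=q^{-b}$, the same theorems give a limiting yield, as $q,N\to\infty$, of $b/(1+2b)$ digits per tile when $0<b<1$, and of zero when $b>1$. This agrees with the ablation of Li et al. (2025), in which the best $\gamma$ lies near $1/q$.

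**Proposition 1 (The firing ratio is needed).** *For $q\ge q_0$, some one-way algorithm with firing ratio $0$ has mean squared error at most $Cq^2(N+1)(144/q)^N$ on every instance (3).*

That algorithm is a form of program-and-verify: it rewrites one tile at random until a gradient test accepts the result. The proof is in Appendix C.

## 5 Conclusions and Limitations

With open-loop one-way transfers, each digit costs one tile for storage and two for filtering. Neither the schedule, the scales nor the transfer rule can improve this count.

The results determine exponents. Their constants are too large to predict accuracy on 4-bit devices, and we report no simulations. The lower bound needs write noise that persists at saturation. It also needs $\eta>0$, which excludes proportional transfers with perfectly noiseless reads. Digital buffers, coarse-to-fine transfers and scales that change during training lie outside the model. For nonseparable objectives, we do not know whether fully parallel updates can attain the same dimension-independent rate per tile.

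---

# Supplementary Materials

## A Proof of Theorem 1: Lower Bound for One-way Training

### A.1 Main proof

Draw $w^*$ uniformly from $[-1/16,1/16]$, and call the averaged squared error the *risk*.

We first normalize the write steps. If a step has supremal firing probability $a$, keep it with probability $a$, decided in advance, and divide the probabilities of its nonempty sequences by $a$. This preserves the law of the run. Conditioning on the resulting list, we may assume that the list is deterministic and that every write step fires with probability at least $\eta$, whatever it reads.

Put $R_n=\sum_{k\ge n}\gamma_k$, with $R_{N+1}=0$, and $z_n=\nu\gamma_n/q\le1/16$.

**Lemma 4 (Uncorrected write noise).** *Let $0\le K\le N$ with $\gamma_K>0$, and let $M=N-K$.*

*(a) If $R_{K+1}\le z_K/5$, the risk is at least $\eta z_K^2/32$.*

*(b) If $M\ge1$ and $R_{K+1}\le B^{-M/2}$, the risk is at least $\eta\min\{z_K,B^{-M/2}\}^2/32$.*

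*Proof of Theorem 1.* Let $\epsilon>0$ be at least the risk, and put

$$u=\frac{6(N+1)q}{\nu}\sqrt{\epsilon/\eta}.$$

We must show that $u^2\ge\mathcal E_N(\Gamma,B)$, so we may assume $u<1$. Let $K$ be the last index with $R_K>u$.

**Counting storage tiles.** For $n\le K$ we have $\gamma_n>u/(N+1)$, and hence $z_n>6\sqrt{\epsilon/\eta}$. Lemma 4(a) then forces $R_{n+1}>\nu\gamma_n/(5q)$, so $R_n\le(6q/\nu)R_{n+1}$. In particular $K<N$, and

$$u\ge R_{K+1}\ge\Gamma^{-(K+1)}.$$

For geometric scales this also holds with $\Gamma=1/\gamma$.

**Counting filtering tiles.** Suppose $u\le B^{-(N-K)/2}$. Then Lemma 4(b) applies, and both terms in its minimum are at least $6\sqrt{\epsilon/\eta}$. The risk would exceed $\epsilon$. Hence $u>B^{-(N-K)/2}$.

Adding the two counts gives

$$N+1=(K+1)+(N-K)\ge\log(1/u)\left(\frac1{\log\Gamma}+\frac2{\log B}\right),$$

as required. Finally, if $\gamma\le\nu/(10q)$, then $R_1\le2\gamma\le z_0/5$, and Lemma 4(a) applies with $K=0$. ∎

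### A.2 Proof of Lemma 4: Uncorrected write noise

Write $\overline W-w^*=d+V$, where $V=\sum_{n>K}\gamma_nW^{(n)}$ satisfies $|V|\le\frac54R_{K+1}$.

The last write step for a tile $n\le K$ fires with probability at least $\eta$. Condition on this event, on $w^*$, and on all randomness through that step except the write noise of its final pulse. Then $d$ is uniform on an interval of length at least $2z_K$, and it never changes again. The current held gradient and the tiles $n>K$ do not depend on $d$. If there is no such write step, the same statements hold at time zero, with $d=-w^*$.

(a) With conditional probability at least $1/2$ we have $|d|\ge z_K/2$, and then $|d+V|\ge z_K/4$.

(b) Let $b=\min\{z_K,B^{-M/2}\}$. Compare the remaining runs for two offsets $d$ and $d+b$ in the interval. In both, each sample has conditional mean within $b+\frac54R_{K+1}$ of $d$. A change of $r$ in the mean changes the sample probabilities by $r/12$, which is at most $r/3$ in relative terms. Lemma 1 therefore compares both runs with the run on i.i.d. samples of mean $d$. The two final laws of $V$ share mass at least $3/4$.

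Since $(d+v)^2+(d+b+v)^2\ge b^2/2$ for all $v$, the two conditional risks sum to at least $3b^2/8$. The admissible values of $d$ fill at least half the interval. Integrating over them gives conditional risk at least $3b^2/32$. ∎

### A.3 Proof of Lemma 1: Amplification limit

**Notations.** Put

$$p=\lceil C\log(q/(\eta\nu))\rceil,\qquad H=\lceil2qp\rceil,\qquad m=\lceil8H/\eta\rceil,$$

with $C$ so large that $p\ge\max\{2,\log(q/\nu)\}$ and $m+1<2^p$. Choose the constant in $B$ so that $B\ge10^8qp^6$.

A *subsystem* $U$ consists of the held gradient and some number of the finest tiles. Under the reference law $P$ the samples are i.i.d., so $U$ is a time-inhomogeneous Markov chain.

A *perturbation* is any law $Q$ under which, given the past, the write steps of $U$ follow their rules and the probabilities of each sample are within factors $1\pm\rho$ of the reference. The past may include variables outside $U$. This class is preserved by conditioning on the past and by passing to a smaller subsystem.

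Let $p'=p/(p-1)$ and $\|Y\|=(\mathbb E_P|Y|^{p'})^{1/p'}$. We write $\|\cdot\|_p$ for the norm of $L^p(P)$. Say that $U$ has *sensitivity* $\sigma$ if

$$|\mathbb E_Qh(U_t)-\mathbb E_Ph(U_t)|\le\sigma\|h(U_t)\|\tag{4}$$

for every common starting time and state, every later time $t$, every perturbation $Q$ and every bounded measurable $h$.

**Lemma 1 (long version).** *The subsystem with $M$ tiles has sensitivity $\rho(\sqrt B/4)^M$, provided this number is at most $1$.*

The short version follows by taking $|h|\le1$. The proof uses the next lemma, in which steps that do not fire contribute only through $p$.

**Lemma 5 (Cost of $H$ firings).** *Let $U$ have sensitivity $\sigma$, and suppose $\sigma_2:=180p^{5/2}H^{1/2}\sigma\le1/8$. Start from a fixed state, and consider a time interval with at most $m$ write steps for the next coarser tile. Let $Y$ be a bounded function of the final state of $U$ and of the indices, pulses and write noises of those steps that fire. If $Y=0$ whenever more than $H$ of them fire, then $|\mathbb E_QY-\mathbb E_PY|\le\sigma_2\|Y\|$.*

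*Proof of Lemma 1.* The held gradient alone has sensitivity $\rho$. Let $U$ have sensitivity $\sigma$, and let $X=(U,x)$ include the next tile. Since $8\sigma_2\le\sigma\sqrt B/4$, it suffices to show that $X$ has sensitivity $\sigma'=8\sigma_2$ whenever $\sigma'\le1$. Fix the start and use induction on the final time $t$.

**Splitting at the last $H$ firings.** Call the last $m$ write steps for $x$ up to time $t$ the *window*, and number them $r=1,2,\dots$. Let $t_r$ be the time just before step $r$, and put $t_0=t_1$. If there are fewer than $m$ such steps, the window contains all of them, and $t_0$ is instead the starting time.

For $r\ge1$, let $E_r$ be the event that step $r$ and exactly $H-1$ later window steps fire. Let $E_0$ be the event that fewer than $H$ window steps fire. These events form a partition. Define

$$h_r=\mathbb E_P[h(X_t)1_{E_r}\mid X_{t_r}],\qquad k_r=\mathbb E_P[|h(X_t)|^{p'}1_{E_r}\mid X_{t_r}]^{1/p'},\qquad n_r=\|k_r\|.$$

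Hölder's inequality gives

$$\sum_rn_r\le(m+1)^{1/p}\|h(X_t)\|\le2\|h(X_t)\|.$$

Apply Lemma 5 from time $t_r$, and then the induction hypothesis to $k_r$. This yields

$$|\mathbb E_Q[h(X_t)1_{E_r}]-\mathbb E_Qh_r|\le\sigma_2\,\mathbb E_Qk_r\le2\sigma_2n_r.\tag{5}$$

**Forgetting the old value.** Let $r\ge1$ and work under $P$, given $X_{t_r}=(u,x)$. The path of $U$, the pulses and the write noises do not depend on $x$. On $E_r$, the tile ends at

$$y+\delta(\zeta+\lambda^kx/\delta),$$

where $k\ge H$ is the number of pulses, $\zeta$ is the last write noise, and $y$ depends on neither $x$ nor $\zeta$. Moreover, $|\lambda^kx/\delta|\le qe^{-4p}\le8^{-p}\nu$.

Let $F=\{|\zeta+\lambda^kx/\delta|\le(1-8^{-p})\nu\}$. Given everything except $\zeta$, this event has probability $1-8^{-p}$, and the law of the final value on $F$ does not depend on $x$. Hence

$$h_r^0:=\mathbb E_P[h(X_t)1_{E_r\cap F}\mid X_{t_r}]$$

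is a function of $U_{t_r}$ alone. By Hölder's inequality, $|h_r^0|\le k_r$ and $|h_r-h_r^0|\le k_r/8$. The sensitivity of $U$ and the induction hypothesis give

$$|\mathbb E_Qh_r-\mathbb E_Ph_r|\le(\sigma+\sigma'/8)n_r.\tag{6}$$

This also holds for $r=0$. If $t_0$ is the starting time, the left side vanishes. Otherwise the number of firings dominates a binomial variable with mean $m\eta\ge8H$. Chernoff's bound then gives $P(E_0\mid X_{t_0})\le e^{-3H}\le8^{-p}$, so $|h_0|\le k_0/8$, and the induction hypothesis applies.

Summing (5) and (6) over $r$ proves (4) for $X$, with constant $2(2\sigma_2+\sigma+\sigma'/8)\le\sigma'$. ∎

### A.4 Proof of Lemma 5: Cost of $H$ firings

We need to pass from fixed times to firing times. This becomes possible if we allow some additional stops.

**Lemma 6 (Stability of a first firing).** *Let $U$ have sensitivity $\sigma\le1/(6p^2)$ and start from a fixed state $U_0$. Let $U_1,\dots,U_n$, with $n<2^p$, be its states at fixed successive times. At the $k$th time, an alarm rings with conditional probability $a_k(U_k)$, where $a_n\equiv1$. There are sets $A_k$ such that the first index $T$ at which the alarm rings or $U_k\in A_k$ has two properties.*

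*(i) Under $P$, the alarm rings at $T$ with probability at least $1/2$.*

*(ii) For every perturbation, the likelihood ratio $1+\theta$ of $(T,U_T)$ satisfies $\|\theta\|_p\le\sigma_1:=30p^2\sigma$.*

We also use Rio (2009, Proposition 2.1): if $p\ge2$ and $\mathbb E[Z'\mid Z]=0$, then

$$\|Z+Z'\|_p^2\le\|Z\|_p^2+(p-1)\|Z'\|_p^2.\tag{7}$$

*Proof of Lemma 5.* Treat each firing as an alarm, and add a certain alarm at the end of the interval. Apply Lemma 6 repeatedly, restarting from each stop. Terminate at the final alarm or at the $(H+1)$th firing, and let $I$ be the number of rounds.

In each round, record the stopping index, the state, whether the alarm rang, and any pulses and write noises. Given the first two items, the others have the same law under $P$ and $Q$. The first $i$ records therefore have likelihood ratio $\Lambda_i=\prod_{j\le i}(1+\theta_j)$. Under $P$ and given the earlier records, $\theta_j$ has mean zero and $L^p$ norm at most $\sigma_1$. Set $\theta_j=0$ for $j>I$.

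Note that $\sigma_2=6\sqrt{pH}\,\sigma_1\le1/8$ and $H\ge p$. For $i<12H$, inequality (7) gives

$$\|\Lambda_i\|_p^2\le(1+p\sigma_1^2)^i\le2.$$

For larger $i$, let $\chi_j$ indicate that the alarm rang in round $j$. Before termination, property (i) and Minkowski's inequality give

$$\mathbb E_P[(1+\theta_j)^p2^{-\chi_j}\mid\text{earlier records}]\le\big((3/4)^{1/p}+\sigma_1\big)^p\le7/8.$$

On $\{I>i\}$, at most $H$ alarms have rung in the first $i$ rounds. Thus, for $i\ge12H$,

$$\mathbb E_P[\Lambda_i^p1_{I>i}]\le2^H(7/8)^i\le(7/8)^{i/2}.$$

Applying (7) again, and using $\sum_{i\ge0}(7/8)^{i/p}\le8p$, we obtain

$$\|\Lambda_I-1\|_p^2\le p\sigma_1^2\sum_{i\ge0}\|\Lambda_i1_{I>i}\|_p^2\le p\sigma_1^2(24H+8p)\le\sigma_2^2.$$

The variable $Y$ is a function of the records, so Hölder's inequality completes the proof. ∎

### A.5 Proof of Lemma 6: Stability of a first firing

**Choosing the sets.** Let $k^-$ be $k$ with its lowest binary $1$ replaced by $0$. Under $P$, consider the sub-probability laws of $U_k$ on three events:

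$$\pi_k\ \text{ on }\{T>k\},\qquad \hat\pi_k\ \text{ on }\{T\ge k,\text{ no alarm at }k\},\qquad\bar\pi_k\ \text{ on }\{T>k^-\}.$$

The last two depend only on $A_1,\dots,A_{k-1}$, and $\hat\pi_k\le\bar\pi_k$. Define recursively

$$A_k=\{d\hat\pi_k/d\bar\pi_k<1/(2p)\}.$$

The probability of stopping at $k$ without an alarm is

$$\hat\pi_k(A_k)\le\frac{\bar\pi_k(A_k)}{2p}\le\frac{P(k^-<T\le k)}{2p}.$$

Each integer lies in at most $p$ of the intervals $(k^-,k]$, since those of equal length are disjoint. Summing over $k$ proves (i). The construction also gives

$$\bar\pi_k\le2p\,\pi_k\quad\text{outside }A_k.\tag{8}$$

**Last-exit decomposition.** Fix $i<k$ and condition on a past through index $i$ with $T>i$. We claim that, with all expectations and norms so conditioned,

$$|\mathbb E_Q[h(U_k)1_{T>k}]-\mathbb E_P[h(U_k)1_{T>k}]|\le3\sigma\|h(U_k)\|.\tag{9}$$

Call an index $r$ *marked* if its alarm rings or $U_r\in A_r$. Modify $Q$ so that it follows the reference law after the first marked index. The result is still a perturbation, and the left side of (9) is unchanged. Put

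$$c_r(u)=\mathbb E_P\big[h(U_k)\,1\{r\text{ is the last marked index in }(i,k]\}\,\big|\,U_r=u\big].$$

After any marked index, both laws follow the reference dynamics. Hence both satisfy

$$\mathbb E[h(U_k)1_{T>k}]=\mathbb E\,h(U_k)-\sum_{r=i+1}^k\mathbb E\,c_r(U_r).$$

Every term on the right involves a single fixed time, so (4) applies to it. The events defining the $c_r$ are disjoint, and Jensen's inequality gives $\sum_r\|c_r(U_r)\|^{p'}\le\|h(U_k)\|^{p'}$. Thus

$$\sum_r\|c_r(U_r)\|\le n^{1/p}\|h(U_k)\|\le2\|h(U_k)\|,$$

which proves (9).

**Propagating the relative error.** Write the $Q$-law of $U_k$ on $\{T>k\}$ as $(1+\phi_k)\pi_k$. Put $\alpha_k=\|\phi_k\|_{L^p(\pi_k)}$, with $\alpha_0=0$. Take $i=k^-$, and let $h$ vanish on $A_k$.

We account first for the change in the law at index $i$, and then for the change in the dynamics between $i$ and $k$. Hölder's inequality and (9) give

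$$\left|\int h\phi_k\,d\pi_k\right|\le\alpha_i\|h\|_{L^{p'}(\pi_k)}+3\sigma(1+\alpha_i)\|h\|_{L^{p'}(\bar\pi_k)}.$$

By (8) and duality, $1+\alpha_k\le(1+6p\sigma)(1+\alpha_{k^-})$. At most $p$ iterations of $k\mapsto k^-$ reach zero, so $\alpha_k\le12p^2\sigma\le2$.

The same splitting at index $k-1$, with (4) in place of (9), shows that the law of $U_k$ on $\{T\ge k\}$ has relative $L^p$ error at most

$$\alpha_{k-1}+\sigma(1+\alpha_{k-1})\le15p^2\sigma.$$

Given $T\ge k$ and $U_k$, the probability of stopping is the same under both laws. Summing $p$th powers over $k$ gives $\|\theta\|_p\le15p^2\sigma\,n^{1/p}\le30p^2\sigma$. ∎

## B Proof of Theorem 2: Convergence with Sign Transfers

### B.1 Main proof

The real number $K^*$ defined by $\gamma^{2K^*}=\mathcal E$ also satisfies $(144/q)^{N+1-K^*}=\mathcal E$. Since $K=\lceil K^*\rceil$, we have

$$\mathcal E\le(144/q)^M\le q\mathcal E,\qquad q^{-2(N+1)}\le\tau^2\le C_f(N+1)q^3\mathcal E.$$

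If $\tau>1/10$, the output $0$ satisfies the theorem. Assume otherwise.

By compactness and Assumption 3, there is $\kappa>0$ such that $\mathcal S=\{f\le f(0)+\kappa\}$ lies in $[-1/5,1/5]^D$. Every coordinate minimizer from a point of $\mathcal S$ lies in $\mathcal S$, so Lemma 3 applies there.

Let $W_j$ be the composite weight after $j$ line searches. If the next search uses entry $i$ and has error $\omega_j$, smoothness gives

$$f(W_{j+1})\le f(W_j)-\frac{(\partial_if(W_j))^2}{2L}+\frac L2\omega_j^2.$$

Let $\Delta_j=f(W_j)-f(W^*)$, and let $F_j$ be the event that $W_0,\dots,W_j\in\mathcal S$. As in Nesterov (2012), averaging over $i$ and using strong convexity gives

$$\mathbb E[\Delta_{j+1}1_{F_{j+1}}]\le\Big(1-\frac\mu{DL}\Big)\mathbb E[\Delta_j1_{F_j}]+9L\tau^2.$$

Hence $\mathbb E[\Delta_J1_{F_J}]\le C_f\tau^2$.

Leaving $\mathcal S$ requires $\sum_{j<J}\frac L2\omega_j^21_{F_j}>\kappa$. By Markov's inequality, this has probability at most $9LJ\tau^2/\kappa$. The weights are bounded, so the final mean squared error is at most $C_fJ\tau^2$. Since $J\le C_f(N+1)\log q$, the error bound follows.

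There are at most $3q(N+1)J$ calls to $\mathrm{Test}_M$. Each uses

$$\ell^M\le(2q)^M\le\mathcal E^{-\log(2q)/\log(q/144)}$$

samples, which gives the sample bound. ∎

### B.2 Proof of Lemma 2: Accuracy of the sign test

For fixed initial values, write noises and fair pulses, the output is nondecreasing in the outputs of $\mathrm{Test}_0$. By monotone coupling, we may take those outputs to be i.i.d. with mean $\beta_0$.

After $\ell'$ fair pulses, a tile is within $q\lambda^{\ell'}/\nu$ in total variation of its stationary law under fair pulses. Indeed, two starting values lead to a shift of at most $\frac52\lambda^{\ell'}$, and the last write noise has width $2\nu\delta$. Replace the tile value by an independent stationary draw in each of the at most $(2q)^{N+1}$ calls. This changes probabilities by at most $q^{-5(N+1)}$.

With $a_k=\delta\lambda^k$, each test now returns the sign of

$$S=\sum_{k\ge0}a_k(s_k+\zeta_k).$$

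All variables are independent. The signs $s_k$ have the input mean $\beta$ for $k<\ell$, and are fair otherwise. The output mean $\psi(\beta)=\mathbb E\operatorname{sign}S$ is nondecreasing, and $\psi(0)=0$. Put $v^2=\sum_ka_k^2=1/(q-1)$, and note that $\lambda^\ell\le e^{-3}$.

**Small bias.** Let $0\le\beta\le1/(12\sqrt q)$, so that $\beta\le v/12$. Write $S=Z+Z'+\mathbb ES$, where $Z=\sum_{k<\ell}a_k(s_k-\beta)$. Then $0\le\mathbb ES\le\beta$. The remainder $Z'$ is centered and independent of $Z$, and

$$\mathbb E|Z'|\le(\nu^2/3+e^{-6})^{1/2}v\le v/6.$$

Also $\mathbb EZ^2\ge\frac34v^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so Hölder's inequality gives $\mathbb E|Z|\ge v/2$. By Jensen's inequality, $\mathbb E|S|\ge\mathbb E|Z|-\beta$. Therefore

$$\mathbb E[Z\operatorname{sign}S]\ge\mathbb E|S|-\mathbb E|Z'|-\beta\ge v/6.$$

Let $I_k\ge0$ be half the change in $\mathbb E[\operatorname{sign}S\mid s_k]$ as $s_k$ goes from $-1$ to $1$. Then

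$$\psi'(\beta)=\sum_{k<\ell}I_k,\qquad\mathbb E[Z\operatorname{sign}S]=(1-\beta^2)\sum_{k<\ell}a_kI_k\le\delta\,\psi'(\beta).$$

Thus $\psi'\ge\sqrt q/12$ on this range. By monotonicity, for all $\beta\in[0,1]$,

$$\psi(\beta)\ge\min\{\beta\sqrt q/12,\ 1/144\}.\tag{10}$$

**Large bias.** If $\beta\ge1/144$, Hoeffding's inequality gives $\Pr(S\le0)\le e^{-cq}\le q^{-5}$.

Next suppose each input equals $-1$ with probability $u\le q^{-5}$. The event $S\le0$ requires $\sum_{k<\ell}a_k1_{s_k=-1}\ge1/4$, because $1-2\lambda^\ell-\nu>1/2$. By Chernoff's bound, its probability is at most $(4eu)^{q/8}\le u^{q/16}$.

**Combining the levels.** Let $j=\lceil\log(N+1)/\log(q/16)\rceil$. Then $(\sqrt q/12)^{j+1}\le q\sqrt{N+1}$, so $\beta_0(\sqrt q/12)^{M-j-1}\ge1$. In particular, $M\ge j+1$.

By (10), the first $M-j-1$ levels reach mean at least $1/144$. The next level has error probability at most $q^{-5}$, and the last $j$ levels reduce it to $q^{-5(N+1)}$. Adding the cost of the replacements proves the lemma. ∎

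### B.3 Proof of Lemma 3: Accuracy of a line search

Let $w^*$ be the minimizer along entry $i$, and put $d=\sum_{n<K}\gamma^nW_i^{(n)}-w^*$. The filtering tiles contribute at most $\frac52\gamma^K$ to the composite weight. If $|d|>\tau$, the partial derivative therefore has the sign of $d$ and modulus at least $G\beta_0$ throughout a test.

Assumptions 1–2 give $G\ge\mu$, so $\beta_0\le\tau\le1$, and Lemma 2 applies. Except with probability

$$3q(N+1)q^{-4(N+1)}\le\tau^2,$$

every test made with $|d|>\tau$ returns $-\operatorname{sign}d$. Assume that this happens.

After the first phase, each storage tile has modulus at most $\frac54e^{-6}+\delta+\nu\le0.3$. While tile $n$ is being trained, let $x$ be its value, and let $x^*=x-d/\gamma^n$ be the fixed value that would make $d$ vanish. We show by induction that $|x^*|\le1/2$. For $n=0$, we have $|x^*|\le0.2+0.3\sum_{k\ge1}\gamma^k\le1/2$.

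Every pulse moves $x$ by at most $5\delta/2$. If $|x-x^*|>\tau/\gamma^n$, the pulse moves $x$ in the direction of $x^*$ by at least $\delta(1-\frac12-\nu)\ge\delta/4$. Initially $|x-x^*|\le0.8$. Within $\lceil2q\rceil$ pulses, $x$ therefore enters the set

$$|x-x^*|\le\tau/\gamma^n+5\delta/2$$

and stays there. At the end of the stage,

$$|d|\le\tau+5\gamma^n/q\le\tau+\gamma^{n+1}/10.$$

If $\gamma^{n+1}\ge10\tau$, then $|d|\le\gamma^{n+1}/5$, and the next target has modulus at most $0.3+0.2$. Otherwise the search ends with $|d|\le2\tau$, and its total error is at most $3\tau$.

On the exceptional event, the error is at most $3$. The mean squared error is thus at most $18\tau^2$. ∎

## C Proof of Proposition 1: The Firing Ratio Is Needed

Use the scales $(1,0,\dots,0)$, take $M=N$, and redefine $\tau=7\beta_0$. If $\tau>1/10$, output zero. Otherwise let $d=W^{(0)}-w^*$, and note that $\tau\ge q^{-N/2}$.

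A *round* runs $\mathrm{Test}_M$ twice. In the first run, $\mathrm{Test}_0$ returns a sign of mean $(g-2\tau)/7$, and in the second a sign of mean $(-g-2\tau)/7$. After each run, tile $0$ is rewritten if the output is $+1$, and is left alone otherwise. Unless a test fails in the sense of Lemma 2, nothing is rewritten while $|d|\le\tau$, and every round that starts with $|d|\ge3\tau$ contains a rewrite.

To rewrite, draw $y$ uniformly from $[-1,1]$ and expand it greedily as $y=\sum_{k\ge0}\delta\lambda^ks_k$. This is possible because $\lambda\ge1/2$. Send the pulses $s_{\ell'-1},\dots,s_0$.

The tile ends within $3\lambda^{\ell'}\le\tau/2$ of $y$ plus a noise term that is independent of $y$ and bounded by $1/4$. Each rewrite therefore achieves $|d|\le\tau$ with conditional probability at least $\tau/2$. The expected number of rewrites before the first failed test is at most $2/\tau$.

Let $n=\lceil\tau^{-3}\rceil$, and stop at the start of a round chosen uniformly in advance from the first $n$. Then

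$$\Pr(|d|\ge3\tau)\le\frac2{\tau n}+2nq^{-4(N+1)}\le C\tau^2.$$

Since $d$ is bounded, the mean squared error is at most $C\tau^2$, which is the stated bound. ∎
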